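# The Extremal Near-Gaussian Kernel from Locality-Sensitive Hashing

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the heaviest tail that a radial kernel with Gaussian decay can have if it is a collision probability of hash functions in every dimension. Andoni and Indyk showed that the near-Gaussian kernel $\operatorname{erfc}(t)/(2-\operatorname{erfc}(t))$, where $t$ is the distance, is of this kind. Its tail is $\frac12\operatorname{erfc}(t)$. We prove that the largest possible constant in place of $1/2$ is $\pi/4$.

The optimum is rigid. Exactly one kernel attains it, and so does exactly one isometry-invariant random partition, the one given by Gumbel-max sampling from Gaussians. Thus an optimal tail determines the collision probabilities at all distances.

## 1 Introduction

A kernel that is the collision probability of a random hash function has short explicit feature maps [1] and supports fast density estimation [6]. The Gaussian kernel $e^{-t^2}$, where $t=\|x-y\|_2$, is not of this form. As a substitute, Andoni and Indyk [1] carve space with random balls and obtain, to any additive accuracy, the *near-Gaussian kernel*

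$$K_{\rm erfc}(t)=\frac{\operatorname{erfc}(t)}{2-\operatorname{erfc}(t)},\qquad \operatorname{erfc}(t)=\frac2{\sqrt\pi}\int_t^\infty e^{-s^2}ds\sim\frac{e^{-t^2}}{t\sqrt\pi}.$$

The numerator is the fraction of volume shared by two suitably scaled high-dimensional balls whose centers are $t$ apart. The denominator is the price of turning overlapping balls into disjoint buckets. For large $t$ that price is a factor of 2.

We ask how much of this factor is unavoidable. Fix the bandwidth by requiring the collision probability $f(t)$ to be at most $e^{-(1-o(1))t^2}$. A larger $f$ then means more collisions at the same rate of decay. How large can the tail of $f$ be, and which hash families make it largest?

**Related work.** The triangle inequality of Charikar [5] rules out exact hashing of the Gaussian kernel; see Gorodissky and Wagner [8]. The log-convexity argument of O'Donnell, Wu and Zhou [14] gives $f(t)\le e^{-t^2}$. On the sphere, Andoni et al. [2] obtain finer bounds by comparing each bucket with a cap. Bounds that treat buckets separately cannot account for the denominator, because overlapping sets realize erfc itself in every dimension [17].

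Several recent works do measure the cost of disjointness. Novaga and Song [13] show that the best convex lattice tile has asymptotically $\sqrt2$ times the surface area of a ball. Mulgund [12] proves a sharp comparison for maxima of linear Gaussian scores. The closest work we know is [19], which compares the cells of a Gaussian partition with half-spaces and relates asymptotic optimality to a Poisson limit. Our question leads to partitions with $m$ cells at correlation $1-\Theta(1/\log m)$. In that regime a union of many small half-spaces is as stable as a single one, so a cell can be assigned a direction only locally.

**Our contribution.** We prove that $f(t)\le(\pi/4+o(1))\operatorname{erfc}(t)$, with no assumption on the shape or number of buckets. The bound is attained by a known sampler [11], whose kernel also appears in extreme value theory [7]. We prove that no other kernel attains it, and no other invariant family does.

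The proof gives each bucket a score, the logarithm of its smoothed indicator. We show that the top scores move like Brownian particles with equal speeds and drifts and with constant correlations. This step is modeled on splitting theorems in geometry (cf. [9]). We then use ideas from stationary particle systems [3, 10, 15], including an analogue of Talagrand's positivity principle [18]. A comparison by independent noise similar to ours appears in [20, Lemma 7].

## 2 Tail Bounds from Competing Scores

### 2.1 Definition

We use the approximate kernel hash functions of [1], and require them for every accuracy and dimension.

**Definition 2.1.** *A continuous $f:(0,\infty)\to[0,1]$ is* hashable *if, for every $d$ and $\epsilon>0$, there is a random function $h$ on $\mathbb R^d$ such that*
$$\big|\Pr[h(x)=h(y)]-f(\|x-y\|)\big|\le\epsilon\quad\text{for all }x\ne y.$$
*Let $\mathcal K$ be the set of hashable $f$ with $f(t)\le e^{-(1-o(1))t^2}$ as $t\to\infty$.*

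A hash family on $\bigcup_d\mathbb R^d$ is *invariant* if the law of the partition it induces on a finite set depends only on the pairwise distances.

Our main example is the *Gumbel hash*. Draw a Poisson process $(q_i,z_i)$ on $\mathbb R^d\times\mathbb R$ with intensity $dq\,e^{-z}dz$, and send $v$ to the index maximizing $z_i-4\|v-q_i\|^2$. By the Poisson mapping theorem, these scores can be written as

$$z_i'-4\|v\|^2+\sqrt8\,G_i\cdot v. \tag{1}$$

Here the $z_i'$ are Poisson with intensity proportional to $e^{-z}dz$, and the $G_i$ are independent standard Gaussian vectors. The constant of proportionality only shifts all scores equally. The construction is unchanged by rigid motions, and (1) shows that it does not depend on $d$. Hence it is invariant. Write $V(t)$ for its collision probability.

**Theorem 2.2.**

(a) *Every $f\in\mathcal K$ satisfies $f(t)\le\operatorname{erfc}(t)$ for all $t>0$.*

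(b) *As $t\to\infty$, $\ \sup_{f\in\mathcal K}f(t)\sim V(t)\sim\frac\pi4\operatorname{erfc}(t)$.*

(c) *If $f_n\in\mathcal K$, $t_n\to\infty$ and $f_n(t_n)/\operatorname{erfc}(t_n)\to\pi/4$, then $f_n(t)\to V(t)$ for every $t>0$. In particular, $V$ is the only $f\in\mathcal K$ with $\limsup_{t\to\infty}f(t)/\operatorname{erfc}(t)=\pi/4$.*

(d) *An invariant family with kernel $V$ induces the same random partition as the Gumbel hash on every finite set.*

### 2.2 The tail constant from competing scores

We first move to Gaussian space. For a large parameter $L$, put $\kappa=2/L$ and $\gamma=N(0,I/\kappa)$. Let $X_s$ be the stationary solution of $dX=-\kappa X\,ds+\sqrt2\,dW$. Its generator is $A=\Delta-\kappa x\cdot\nabla$, its semigroup is $P_s$, and inner products are taken in $L^2(\gamma)$.

To follow several points at once, let $\sigma(s)^2=(1-e^{-2\kappa s})/\kappa$ and let $\Gamma$ be an independent standard Gaussian $d\times m$ matrix. Put $X(0)=X_0$ and, for nonzero $v\in\mathbb R^m$,
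$$X(v)=e^{-\kappa\|v\|^2}X_0+\sigma(\|v\|^2)\,\Gamma v/\|v\|.$$
The pair $(X_0,X(v))$ has the law of $(X_0,X_{\|v\|^2})$.

An *$L$-partition* is a random partition $(C_i)$, independent of $X$ and $\Gamma$, into boundedly many cells of measure at most $e^{-L}$. Its collision probability at time $a$ is $\operatorname{Stab}(a)=\mathbb E\sum_i\langle1_{C_i},P_a1_{C_i}\rangle$. The following lemmas are proved in the appendix.

**Lemma 2.3.** *Let $f\in\mathcal K$ and $\delta>0$, and fix finitely many times $a>0$. For arbitrarily large $L$ there is an $L$-partition, in some dimension, with $|\operatorname{Stab}(a)-f(\sqrt a)|\le\delta$ at those times.*

*Suppose also that $f$ is the kernel of an invariant family and $f(0+)=1$. Given distinct nonzero $v_1,\dots,v_m$, we can further require that the partition induced on $X(0),X(v_1),\dots,X(v_m)$ be within total variation $\delta$ of the one the family induces on $0,v_1,\dots,v_m$.*

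Call a set *small* if its measure is at most $e^{-L+\sqrt L}$.

**Lemma 2.4.** *For fixed $a>0$ and $L\to\infty$, uniformly over dimensions and small sets $B$,*
$$\langle1_B,P_a1_B\rangle\le(1+o(1))\operatorname{erfc}(\sqrt a)\,\gamma(B).$$

Choose $L_0(T)\ge T^4$ so that, for $L\ge L_0(T)$, this bound holds with factor $1+1/T$ at $a=T,2T,3T$.

From now on we consider sequences $T=T_n\to\infty$ and $L=L_n\ge L_0(T_n)$. A *set system of mass $\beta$* is a sequence of random collections $(B_i)$, independent of $X$ and $\Gamma$, each of bounded size, with
$$\gamma(B_i)\le e^{-L+2T},\qquad \mathbb E\sum_i\gamma(B_i)\to\beta<\infty.$$
The sets may overlap. Discard null sets, and define the *scores* and their maximum by
$$\ell_i=\ln\frac{P_T1_{B_i}}{\operatorname{erfc}\sqrt T},\qquad M=\max_i\ell_i(X_0),$$
with $M=-\infty$ for an empty collection. The *leader* at a point is the index of largest score there.

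**Lemma 2.5.** *For a set system of mass $\beta$, there are a subsequence and a constant $0\le c\le\beta/4$ with the following properties.*

(i) *$\mathbb E\sum_i\gamma\{\ell_i>0\}\to c$ and $\mathbb E\sum_i\int_{\ell_i>0}e^{\ell_i}d\gamma\to2c$.*

(ii) *$\lim\mathbb Ee^M\le\sqrt{\pi c}$.*

(iii) *Suppose $c>0$ and equality holds in* (ii). *Then the two largest scores at $X_0$ converge in law to finite, almost surely distinct limits. Moreover, the partition of $X(0),X(v_1),\dots,X(v_m)$ by leaders converges in law to the Gumbel partition of $0,v_1,\dots,v_m$.*

We apply Lemma 2.5 twice, once for each point of a colliding pair. Each application contributes a factor $\sqrt\pi/2$.

*Proof of Theorem 2.2.* For (a), apply Lemma 2.3 at $a=t^2$ and sum Lemma 2.4 over the cells.

For (b), let $f_n\in\mathcal K$, $t_n\to\infty$ and $T=t_n^2$. Choose $L$-partitions with $L\ge L_0(T)$ and $|\operatorname{Stab}(T)-f_n(t_n)|\le\operatorname{erfc}(t_n)/n$. Their cells form a set system of mass 1. Pass to a subsequence as in Lemma 2.5, with constant $c$. If $I$ is the index of the cell containing $X_0$, then

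$$\frac{f_n(t_n)}{\operatorname{erfc}(t_n)}+o(1)=\mathbb Ee^{\ell_I(X_0)}\le\mathbb Ee^M\le\sqrt{\pi c}+o(1). \tag{2}$$

The sets $B_i'=\{\ell_i>0\}$ have measure at most $e^{-L}/\operatorname{erfc}\sqrt T\le e^{-L+2T}$ by Markov's inequality. By (i), they form a set system of mass $c$. Let $\ell_i'$, $M'$ and $c'\le c/4$ be its scores, maximum and constant, along a further subsequence. Since $P_T$ is self-adjoint and the cells $C_i$ are disjoint,
$$2c+o(1)=\mathbb E\sum_i\int_{B_i'}e^{\ell_i}d\gamma=\mathbb E\sum_i\int_{C_i}e^{\ell_i'}d\gamma\le\mathbb Ee^{M'}\le\tfrac12\sqrt{\pi c}+o(1).$$
Hence $c\le\pi/16$, and (2) is at most $\pi/4+o(1)$. The argument applies within any subsequence, which proves the upper bound. Lemma 2.6 below gives the lower bound.

For (c), fix $t$ and also require $|\operatorname{Stab}(t^2)-f_n(t)|\le1/n$. The hypothesis forces $c=\pi/16$, equality in (ii), and $\mathbb E(e^M-e^{\ell_I(X_0)})\to0$. By the first statement in (iii), the cell containing $X_0$ is the leader with probability tending to 1. The same holds at each $X(v)$, which also has law $\gamma$. The second statement in (iii) gives $\operatorname{Stab}(t^2)\to V(t)$. Again this applies within any subsequence, so $f_n(t)\to V(t)$.

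For (d), repeat this argument with $f_n=V$, using the second part of Lemma 2.3. □

### 2.3 Some kernels with Gaussian tails

**Gumbel kernel.** The formula below is known as a concurrence probability of extremes [7].

**Lemma 2.6.** *Let $\omega=\sqrt8\,t$, and let $\Phi$ be the standard normal distribution function. Then*
$$V(t)=\frac{e^{-t^2}}{\omega\sqrt{2\pi}}\int_{-\infty}^\infty\frac{e^{-\zeta^2/2\omega^2}\,d\zeta}{e^{\zeta/2}\,\Phi(\frac\omega2+\frac\zeta\omega)+e^{-\zeta/2}\,\Phi(\frac\omega2-\frac\zeta\omega)}.$$
*Moreover $V(0+)=1$ and $V(t)\sim\frac\pi4\operatorname{erfc}(t)$. In particular, $V\in\mathcal K$.*

**Near-Gaussian kernel.** By [1, Lemma 2.4], $K_{\rm erfc}\in\mathcal K$. Part (a) shows that it is within a factor 2 of optimal at every distance. Part (b) shows that this factor tends to exactly $\pi/2$.

**Ball-overlap kernel.** The numerator $\operatorname{erfc}(t)$ is not hashable. Nor is $\lambda\operatorname{erfc}(t)$ for any $\lambda\in[\pi/4,1]$; the endpoint follows from (c) and $V(0+)=1$.

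**Mixtures.** For $\lambda\in[0,1]$, the kernel $\lambda V(t)+(1-\lambda)V(2t)$ lies in $\mathcal K$. So the possible values of $\limsup f/\operatorname{erfc}$ form exactly the interval $[0,\pi/4]$.

At a fixed $t$, our results place $\sup_{f\in\mathcal K}f(t)$ between $V(t)$ and $\operatorname{erfc}(t)$. We do not know whether it equals $V(t)$.

## A Proofs of the lemmas from Sections 2.2 and 2.3

*Proof of Lemma 2.3.* We choose a small $\epsilon$, then a large $S$, then a large $R$, and finally the dimension and a discretization. Put $L=4(1-\epsilon)S$. Fix $\alpha<1$ and $p\in(1,2)$ with $\alpha/p>1-\epsilon$.

*Discretization.* Tile a large box in $\mathbb R^d$ by small cubes. Evaluate an approximate hash function for $f$ at their centers, extend it to be constant on each cube, and periodize. This gives a random finite partition $(D_i)$ of a torus, which we equip with its uniform probability measure. Let $Q_a=e^{a\Delta/2d}$ and
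$$F(a)=\mathbb E\sum_i\int1_{D_i}\,Q_a1_{D_i}.$$
The function $F$ is nonincreasing. It is the collision probability under a displacement $N(0,aI/d)$, whose length concentrates at $\sqrt a$. So we can make $F(a)$ arbitrarily close to $f(\sqrt a)$ at any finite set of times: take $d$ large, then the box large and the mesh and hashing error small. In particular, for large $R$ we can arrange $F(R)\le e^{-\alpha R}$.

*Most cells are locally small.* In this step, inner products and norms include the sum over $i$ and the expectation. Let $\mathcal E(w)=\|\nabla w\|^2/2d$. For $a>0$ and $\lambda=R^{-1/2}$, put
$$u_i=Q_a1_{D_i},\qquad w=u^{p/2},\qquad \tilde w=(w-\lambda^{p/2})_+.$$
Since $0\le\tilde w\le u/\sqrt\lambda$, we have
$$\langle\tilde w,Q_R\tilde w\rangle\le F(R+2a)/\lambda\le e^{-\alpha R}/\lambda.$$
Integrating $\alpha-\xi\le e^{R(\alpha-\xi)}/R$ against the spectral measure of $\tilde w$ for $-\Delta/2d$ gives
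$$\alpha\|\tilde w\|^2-\mathcal E(\tilde w)\le\frac1{R\lambda}.$$
Because $\sum_iu_i=1$, we have $\|w\|\le1$ and $\|w-\tilde w\|^2\le\lambda^{p-1}$. Also $\mathcal E(w)\ge\mathcal E(\tilde w)$. Therefore
$$\mathcal E(w)\ge\alpha\|w\|^2-\eta_R,\qquad \eta_R=2\lambda^{(p-1)/2}+\frac1{R\lambda}\to0.$$
Integration by parts gives $\frac d{da}\|w\|^2=-\frac{4(p-1)}p\mathcal E(w)$. Thus at $a=S$ we have $\|w\|^2\le e^{-4\alpha S(p-1)/p}+\eta_R/\alpha$, and so

$$\mathbb E\sum_i\int u_i1\{u_i>e^{-L}\}\le e^{-4(p-1)S(\alpha/p-1+\epsilon)}+e^{(p-1)L}\eta_R/\alpha. \tag{3}$$

The right side is arbitrarily small for large $S$ and then large $R$.

*Passing to Gaussian space.* Choose $y$ uniformly on the torus, and pull the partition back by $x\mapsto y+\sqrt{\kappa S/d}\,x$. Cell $i$ then has $\gamma$-measure $u_i(y)$. Cut each cell of measure above $e^{-L}$ using a fixed finite partition into slabs of measure at most $e^{-L}$. The result is an $L$-partition, and (3) bounds the probability that $X_0$ lies in a cell that was cut.

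Before cutting, the collision probability at time $a$ is $F(2S(1-e^{-\kappa a}))$. The argument of $F$ tends to $a/(1-\epsilon)$ as $S\to\infty$. Continuity of $f$ proves the first statement.

For the second, let $v_0=0$ and use the invariant family itself in the discretization. As $d\to\infty$ and then $S\to\infty$, the squared distance between the images of $X(v_j)$ and $X(v_k)$ tends in probability to $\|v_j-v_k\|^2/(1-\epsilon)$. Since $f(0+)=1$, the law of the induced partition is continuous in the pairwise distances. The statement follows. □

*Proof of Lemma 2.4.* Borell's theorem [4] says that, among sets of given Gaussian measure, a half-space is the most likely to contain both points of a $\rho$-correlated Gaussian pair, for $\rho\in[0,1]$.

It therefore suffices to bound $\Pr[U'>\tau\mid U>\tau]$, where $U,U'$ are standard normals with correlation $e^{-2a/L}$ and $\tau\ge\sqrt{(2-o(1))L}$. This probability increases with the correlation, so we may raise the correlation to $e^{-(4a-o(1))/\tau^2}$. Given $U>\tau$, the variables $\tau(U-\tau)$ and $\tau(U'-U)$ then converge to independent $\operatorname{Exp}(1)$ and $N(-4a,8a)$ variables. Their sum is positive with probability $2\Phi(-\sqrt{2a})=\operatorname{erfc}\sqrt a$. □

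We now prepare for Lemma 2.5. Let $\beta_n=\mathbb E\sum_i\gamma(B_i)$ and $N_n(b)=\mathbb E\sum_i\gamma\{\ell_i>b\}$. For $b\ge-T$ and large $T$, Markov's inequality gives $\gamma\{\ell_i>b\}\le e^{-L+5T}$, so these level sets are small. As $P_T$ is positive semidefinite, Lemma 2.4 and Cauchy–Schwarz give

$$\mathbb E\sum_i\int_{\ell_i>b}e^{\ell_i}d\gamma\le(1+\tfrac1T)\sqrt{\beta_nN_n(b)},\qquad N_n(b)\le(1+\tfrac1T)^2\beta_ne^{-2b}. \tag{4}$$

Below, $\lesssim$ hides absolute constants.

**Lemma A.1.** *The score $\ell$ of a small set $B$ satisfies, for all $s>0$,*
$$\int e^{2\ell}\Big[(|\nabla\ell|^2-1)^2+(A\ell+2)^2\Big]d\gamma\lesssim\frac{\gamma(B)}{\sqrt T},$$
$$\mathbb E\Big[e^{\ell(X_0)+\ell(X_s)}\,|\nabla\ell(X_s)-\nabla\ell(X_0)|^2\Big]\lesssim\frac{s\,\gamma(B)}T.$$

*Proof.* Put $w=e^\ell$ and $D=\sqrt T\,\gamma(B)$. Lemma 2.4 at time $2T$ gives $\|w\|^2\lesssim D$. Next, integrate
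$$(\xi-1)^2e^{-2T\xi}\le T^{-2}\big(e^{-T}e^{-T\xi}+e^Te^{-3T\xi}\big)$$
against the spectral measure of $1_B$ for $-A$. Lemma 2.4 at times $T$ and $3T$ gives $\|(A+1)w\|^2\lesssim D/T^2$. Consequently $\|\nabla w\|^2=-\langle w,Aw\rangle\lesssim D$.

By the Gaussian formula for $P_T$, the function $\ell(x)+\frac{\kappa|x|^2}{2(e^{2\kappa T}-1)}$ is the logarithm of a Laplace transform of a positive measure. It is therefore convex, and $\nabla^2\ell\succeq-I/(2T)$. The same formula shows that the derivatives of $\ell$ grow at most polynomially, which justifies the integrations by parts below.

Let $d\mu=w^2d\gamma$ and define
$$\psi=(A+1)w/w,\qquad g=A\ell+2|\nabla\ell|^2.$$
Then $|\nabla\ell|^2-1=g-\psi$ and $A\ell+2=2\psi-g$. Integration by parts gives $\int g\varphi\,d\mu=-\int\nabla\ell\cdot\nabla\varphi\,d\mu$. Taking $\varphi=1$ shows that $\int g\,d\mu=0$. Taking $\varphi=|\nabla\ell|^2-1$ gives
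$$\int g(g-\psi)\,d\mu=-2\int\nabla^2\ell(\nabla\ell,\nabla\ell)\,d\mu\le\frac{\|\nabla w\|^2}T.$$
Since $\|\psi\|_\mu^2\lesssim D/T^2$, it follows that $\|g\|_\mu^2\lesssim D/T$. This proves the first bound.

The left side of the second bound equals
$$2\langle P_sw,w|\nabla\ell|^2\rangle-2\langle\nabla w,P_s\nabla w\rangle.$$
The identity $P_s\nabla=e^{\kappa s}\nabla P_s$ gives $\langle\nabla w,P_s\nabla w\rangle\ge-\langle Aw,P_sw\rangle$. So the left side is at most
$$2\langle P_sw,wg\rangle=2\langle P_sw-e^{-s}w,wg\rangle\le2s\|\psi\|_\mu\|g\|_\mu\lesssim sD/T^{3/2}.$$
Here we used $|e^{-s\xi}-e^{-s}|\le s|\xi-1|$ for $\xi\ge0$. □

Let $\theta_i=\nabla\ell_i/|\nabla\ell_i|$, taking a fixed unit vector where the gradient vanishes. Write $X_s=e^{-\kappa s}X_0+\sigma(s)Z$, where $Z$ is standard Gaussian and independent of $X_0$.

**Lemma A.2.** *Fix $s,\eta>0$ and $b\in\mathbb R$. The expected number of indices with $\ell_i(X_0)>b$ that violate either of*
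$$\big|\ell_i(X_s)-\ell_i(X_0)+2s-\sqrt{2s}\,\theta_i(X_0)\cdot Z\big|\le\eta,\qquad|\theta_i(X_s)-\theta_i(X_0)|\le\eta$$
*tends to zero. Moreover,*

$$\lim_{K\to\infty}\limsup_n\ \mathbb E\,\#\{i:\ell_i(X_s)>b,\ \ell_i(X_0)\le-K\}=0. \tag{5}$$

*Proof.* Consider only indices with $\ell_i(X_0)>b$. Their expected number is bounded by (4). Put
$$\hat\ell_i(r)=\ell_i(X_0)-2r+\sqrt2\,\nabla\ell_i(X_0)\cdot W_r.$$
By Itô's formula,
$$\ell_i(X_r)-\hat\ell_i(r)=\int_0^r(A\ell_i+2)(X_u)\,du+\sqrt2\int_0^r\big(\nabla\ell_i(X_u)-\nabla\ell_i(X_0)\big)\cdot dW_u.$$
Fix $K>|b|$, and let $\tau_i$ be the first time that $\ell_i(X_r)$ reaches $-K$. Before $\tau_i$, both exponential weights in Lemma A.1 are at least $e^{-2K}$. That lemma and Doob's inequality give
$$\mathbb E\sum_i\sup_{r\le s\wedge\tau_i}|\ell_i(X_r)-\hat\ell_i(r)|^2\to0.$$
Lemma A.1 also makes $|\nabla\ell_i(X_0)|$ arbitrarily close to 1, except for a vanishing expected number of indices.

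Apart from these exceptions, $\tau_i\le s$ requires $\hat\ell_i$ to fall from above $b$ to $-K+1$ by time $s$. The conditional probability of this is arbitrarily small for large $K$. Finally, $\sqrt2W_s-\sqrt{2s}Z$ is independent of $X_0$ and has covariance $o(1)I$, because $\kappa\to0$. Letting $n\to\infty$ and then $K\to\infty$ proves the claim about scores.

On $\{\tau_i>s\}$, the second bound of Lemma A.1 gives the claim about directions. We have also shown (5) with $X_0$ and $X_s$ exchanged, and the process is reversible. □

*Proof of Lemma 2.5.*

*Step 1: the density of scores.* By (4) and Helly's theorem, along a subsequence $N_n(b)\to N(b)\le\beta e^{-2b}$ for every $b$. Count the scores above $b$ at time $s$, separating those that started above $-K$. Stationarity and Lemma A.2, with $K\to\infty$, give
$$N(b)=\mathbb E\,N(b+2s-\sqrt{2s}\,G),\qquad G\sim N(0,1).$$
By exponential tilting, the bounded function $\nu(b)=e^{2b}N(b)$ satisfies $\nu(b)=\mathbb E\,\nu(b-2s-\sqrt{2s}\,G)$. A fixed shift changes this Gaussian law by $o(1)$ in total variation as $s\to\infty$. Hence $\nu$ is a constant $c$, and $N(b)=ce^{-2b}$.

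Dominated convergence now gives (i), since $N(0)+\int_0^\infty e^bN(b)\,db=2c$. By (4), $2c\le\sqrt{\beta c}$, so $c\le\beta/4$.

*Step 2: a stationary limit.* Order the indices by decreasing score at $X_0$. Pad the list with scores $-\infty$ and a fixed direction. The scores $\ell_i(X_0)$ and inner products $\theta_i(X_0)\cdot\theta_j(X_0)$ form an array in a compact product space. Along a further subsequence it converges in law to an array $(Y_i,r_{ij})$.

By Fatou's lemma, $\mathbb E\#\{i:Y_i>b\}\le ce^{-2b}$. Indices with $Y_i=-\infty$ are ignored from now on. Given the array, let $G_i$ be jointly Gaussian standard vectors in $\mathbb R^m$ with cross-covariances $r_{ij}I$, and put

$$Y_i(v)=Y_i-2\|v\|^2+\sqrt2\,G_i\cdot v. \tag{6}$$

By Lemma A.2, the scores of the first $k$ indices at $X(v_1),\dots,X(v_m)$ converge in law to these values, jointly with the array. The probability that a later index exceeds $b$ at $X(v_j)$ is at most $N_n(-K)/k$ plus the expectation in (5). It is therefore negligible when $K$ and then $k$ are large. The same is true in the limit, by the Gaussian tail bound and the bound on $\mathbb E\#\{i:Y_i>b\}$. So the whole configuration above any fixed level converges.

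For $m=1$, write $Y_i[s]=Y_i(\sqrt s)$. Since $X$ is stationary, the point process $\{Y_i[s]\}$ has the same law as $\{Y_i\}$.

*Step 3: the correlations are nonnegative.* Fix $b$ and $\delta\in(0,1/2)$. Stationarity of $X$, the conservation of directions in Lemma A.2, and Step 2 give, for every $s$,
$$\Pr[\exists i,j:\ Y_i,Y_j>b,\ r_{ij}<-2\delta]\le\Pr[\exists i,j:\ Y_i[s],Y_j[s]\ge b,\ r_{ij}\le-\delta].$$
Choose $2<p<2/(1-\delta)$. Given the array, an exponential Markov bound and a union bound show that the event on the right has probability at most
$$e^{-2pb}\Big(\sum_ie^{pY_i}\Big)^2e^{-2ps(2-p(1-\delta))}.$$
The sum is almost surely finite because $p>2$. So this bound tends to zero as $s\to\infty$, and hence $r_{ij}\ge0$ almost surely.

*Step 4: the maximum.* Slepian's inequality [16] says that lowering the covariances of a Gaussian vector, with means and variances fixed, cannot increase the probability that all its coordinates are at most $b$. It extends to countably many coordinates by monotone convergence.

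Fix $b$. Let $p_i(s)$ be the probability, given the array, that $Y_i[s]>b$. Put
$$\Lambda_s=\sum_ip_i(s),\qquad \Pi(s)=\mathbb E\prod_i(1-p_i(s)).$$
Thus $\Pi(s)$ is the probability that no point exceeds $b$ after the points move independently for time $s$. By stationarity, it is unchanged if they first make the correlated move for time $s'$. Slepian's inequality therefore gives $\Pi(s)\ge\Pi(s+s')$, and likewise $\Pr[Y_1\le b]\ge\Pi(s)$.

As $s\to\infty$, we have $\max_ip_i(s)\to0$ almost surely, while $\mathbb E\Lambda_s\le ce^{-2b}$. Also
$$\Big|\prod_i(1-p_i)-e^{-\Lambda_s}\Big|\le\Lambda_s\max_ip_i.$$
By Jensen's inequality,

$$\Pr[Y_1\le b]\ \ge\ \Pi(1)\ \ge\ \lim_{s\to\infty}\mathbb Ee^{-\Lambda_s}\ \ge\ \exp(-ce^{-2b}). \tag{7}$$

The variables $e^M$ are uniformly integrable by (4). This proves (ii):
$$\lim\mathbb Ee^M=\mathbb Ee^{Y_1}\le\int_0^\infty(1-e^{-c/\lambda^2})\,d\lambda=\sqrt{\pi c}.$$

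*Step 5: equality.* Suppose $c>0$ and equality holds in (ii). Then equality holds throughout (7) for every $b$.

We first show that $r_{ij}=0$ for $i\ne j$. Condition on the array and take $s=1$. For $\lambda\in(0,1)$, replace $G_i$ by $\sqrt\lambda\,G_i+\sqrt{1-\lambda}\,G_i'$, where the $G_i'$ are new independent standard normals. Let $\Psi_i$ be the probability, given all the $G_l$, that point $i$ ends at or below $b$. Let $\Psi_i'>0$ be its derivative in $b$. Gaussian integration by parts gives
$$\frac d{d\lambda}\,\mathbb E\prod_{i\le k}\Psi_i=\sum_{i\ne j\le k}r_{ij}\ \mathbb E\Big[\Psi_i'\Psi_j'\prod_{l\le k,\ l\ne i,j}\Psi_l\Big].$$
Every term is nonnegative. The infinite product $\prod_l\Psi_l$ is almost surely positive, because $\mathbb E\sum_l(1-\Psi_l)=\Lambda_1<\infty$. A single $r_{ij}>0$ therefore creates a gap in Slepian's inequality that stays bounded away from zero as $k\to\infty$. Equality in the first inequality of (7) rules this out almost surely.

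Next, equality in the last inequality of (7) and strict convexity give $\Lambda_s\to ce^{-2b}$ in probability, for every $b$. Given the array, the points $Y_i[s]$ are now independent, and each exceeds $b$ with uniformly vanishing probability. So $\{Y_i[s]\}$ converges to a Poisson process with intensity $2ce^{-2y}dy$. Its law does not depend on $s$, so $\{Y_i\}$ is that process.

In particular, its two largest points are finite and distinct. Multiplying (6) by 2 gives exactly the Gumbel scores (1). These have no ties at any fixed $v$, so the convergence in Step 2 proves (iii). □

*Proof of Lemma 2.6.* By (1), moving a distance $t$ adds independent $N(-\omega^2/2,\omega^2)$ increments to the scores. Normalize their initial intensity to $e^{-z}dz$. A point of height $z$ and increment $\zeta$ leads at both locations with probability $\exp(-e^{-z}H(\zeta))$, where
$$H(\zeta)=\mathbb E_{\zeta'}\max(1,e^{\zeta'-\zeta})=\Phi\big(\tfrac\omega2+\tfrac\zeta\omega\big)+e^{-\zeta}\,\Phi\big(\tfrac\omega2-\tfrac\zeta\omega\big)$$
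and $\zeta'$ is an independent increment. Integrating over $z$ gives $V(t)=\mathbb E[1/H(\zeta)]$, which is the stated formula. As $t\to0$, we have $H(\zeta)\to1$ in probability and $H\ge1$, so $V(0+)=1$.

The denominator in the stated integral is at least $\frac12e^{|\zeta|/2}$, and it tends to $2\cosh(\zeta/2)$ as $t\to\infty$. By dominated convergence, $V$ is continuous and the integral tends to $\int d\zeta/(2\cosh(\zeta/2))=\pi$. Since $\omega\sqrt{2\pi}=4t\sqrt\pi$, we obtain $V(t)\sim\frac\pi4\operatorname{erfc}(t)$. □
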